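# The Price of Reflection: When Active Learning Beats the Oracle Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A common benchmark for active learning is the oracle design, which is chosen in advance with knowledge of the true parameter. Reflection turns this benchmark into an acquisition criterion by scoring the selected instances under fresh labels. Without label noise, the oracle never needs more labels than an active learner. We show that this ordering fails under noise and determine by how much. If each instance can be labeled once, there are logistic regression problems with a standard Gaussian prior in which $n$ adaptively chosen labels give vanishing error, while the oracle remains at chance level with $2^{\Omega(n)}$ labels. This holds for both maximum-a-posteriori and Bayesian training, and the exponential order is tight for the latter. If instances can be labeled repeatedly, the worst-case price under Bayesian training is quadratic: $O(n^2)$ labels suffice in every model, and $\Omega(n^2/\log^5 n)$ can be necessary. For binary histogram classifiers with independent priors, a logarithmic factor suffices.

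## 1 Introduction

In pool-based active learning, each observed label tells a query strategy two things. It provides information about the true parameter, and it shows how the noise in the training set has turned out. Optimal experimental design concentrates on the first. Its benchmark is an oracle that knows the parameter and selects all instances before any label is drawn (Chernoff, 1953; Chaudhuri et al., 2015).

*Reflection* (Anonymous) carries this view into the acquisition loop. It samples a parameter from the posterior, redraws all labels of the selected instances, retrains, and evaluates the result. The work that introduced it observes that the oracle design is a lower bound when strategies are evaluated after such a relabeling. It analyzes the zero-one loss of histogram classifiers and leaves richer model classes open.

An actual active learner trains on the labels that guided its queries. The basic question is therefore whether the value of its data survives relabeling. If $n$ adaptively chosen labels solve a problem, how many labels does the best design need when it may depend on the truth but not on the noise?

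For noiseless labels, $n$ suffice, because the oracle can replay the learner's queries. This is the familiar principle that teaching is no harder than active learning (Goldman & Kearns, 1995). We show that under noise, seeing the labels can be exponentially more valuable than knowing the parameter. Table 1 summarizes the results.

Table 1: Labels needed by the oracle design to match an active learner with $n$ binary labels, under Bayesian training and up to a small constant in risk.

| Setting | Always sufficient | Sometimes necessary |
|---|---|---|
| One label per instance | $2^n$ | $2^{\Omega(n)}$ |
| Repeated labels | $O(n^2)$ | $\Omega(n^2/\log^5 n)$ |
| Repeated labels, independent bins | $O(n\log n)$ | – |

**Contributions**

- **A general bound on the price of relabeling.** Relabeling each of a strategy's $n$ queries $O(n)$ times preserves its Bayes risk up to a small constant, for every model and prior.
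- **An exponential separation for logistic regression.** With one label per instance, the oracle can need exponentially more labels than an active learner. For bounded weights, a polynomial gap remains with unlimited repetitions.
- **The worst-case price under repeated labeling.** The quadratic bound is tight up to logarithmic factors. Moreover, almost $n$ repetitions per instance can be necessary for any design of polynomial size.

## 2 Related Work

**Oracle designs.** Chaudhuri et al. (2015) attain the oracle's cross-entropy risk asymptotically with a two-stage procedure. Closest to our question, Ouhamma et al. (2021) give a thresholding bandit with $K$ arms in which adaptive sampling improves on the oracle's error exponent by a factor of order $K$. At a fixed error rate per arm, their gap in labels is a constant factor. For noisy decision trees, adaptivity saves a logarithmic factor over static queries when computing OR (Reischuk & Schmeltz, 1991; Feige et al., 1994). We know of no earlier polynomial separation from the oracle at constant risk.

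**Machine teaching.** A teacher who knows the target is usually much more efficient than an active learner (Zhu et al., 2018). Zhu (2013) studies teachers who construct the data of a Bayesian learner. Walsh & Goschin (2012) study teachers who cannot control noisy labels but do observe them. The oracle design is a teacher who does neither.

**Selection effects.** Selection based on observed data can be ignored in Bayesian inference, whereas selection based on unobserved quantities generally cannot (Rubin, 1976; Dawid, 1994). Relabeling turns the first kind into the second. This explains why a replayed design may be biased. Our lower bounds show that no other design can repair the bias cheaply, even with full knowledge of the parameter. The tree construction in Section 4 is related in spirit to the strong inconsistencies of Stone (1976).

**Decoupling and replicability.** Fresh labels on an adaptive design form a decoupled tangent sequence (de la Peña & Giné, 1999), a device also used to bound adaptivity gaps (Bradac et al., 2019). Our upper bound hides one label among independent copies, as in privacy amplification by shuffling (Balle et al., 2019). Banihashem et al. (2026) prove a quadratic cost for adaptively composing replicable algorithms. That lower bound does not apply to the oracle, which need not reproduce any run.

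## 3 Active Learning and Oracle Design

We first define the two benchmarks and relate them to reflection. We then bound the price of relabeling from above.

### 3.1 Setup and Formalization

A *problem* consists of a finite pool, a set of $c$ labels, conditional distributions $p_\theta(y\mid x)$, a prior $\pi$, and a risk $R_\theta(f)\in[0,1]$ for each classifier $f$. Each query draws a new label, independently given $\theta$.

Unless stated otherwise, we use *Bayesian training*. Given data $(X,Y)$, the rule $\mathrm{train}(X,Y)$ minimizes the expected risk under the posterior proportional to $\pi(d\theta)\prod_t p_\theta(y_t\mid x_t)$. This rule is optimal for every query strategy. The oracle is evaluated with the same rule as the learner. If it could choose its own rule, it could simply encode the answer in its choice of instances.

Let $\mathrm{AL}_k(n)$ be the smallest expected risk of an adaptive strategy that uses at most $n$ labels and at most $k$ per instance. Here $\theta\sim\pi$ is unknown to the strategy. The *design risk* and the *oracle risk* are

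$$r_\theta(X)=\mathbb E_{Y\sim p_\theta(\cdot\mid X)}\big[R_\theta(\mathrm{train}(X,Y))\big],\qquad \mathrm{OD}_k(N)=\mathbb E_{\theta\sim\pi}\Big[\min_X r_\theta(X)\Big].\tag{1}$$

The minimum ranges over designs with at most $N$ labels and at most $k$ per instance. The case $k=1$ is the usual pool constraint, and $k=\infty$ allows unlimited repetitions.

Our lower bounds use binary labels and the hard zero-one risk, which measures disagreement with the most likely label. Their evaluation distribution is a single instance outside the pool.

### 3.2 Relation to Reflection

Given observed data $\mathcal D$, reflection scores an enlarged design $X$ by $\mathbb E[r_\theta(X)\mid\mathcal D]$. However $X$ is chosen from $\mathcal D$, the tower property gives

$$\mathbb E\big[\mathbb E[r_\theta(X)\mid\mathcal D]\big]\ge \mathrm{OD}_k(N).\tag{2}$$

Thus a lower bound on the oracle risk applies to the expected reflection score of every strategy, for every batch size and with the exact posterior.

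### 3.3 Relabeling with Repetitions

**Theorem 1.** *For every problem and all $n,k\ge1$,*

$$\sqrt{\mathrm{OD}_\infty(kn)}\le\sqrt{\mathrm{AL}_\infty(n)}+\sqrt{\frac{(c-1)n}{k}}.\tag{3}$$

*The same inequality holds with $\mathrm{OD}_k(kn)$ and $\mathrm{AL}_1(n)$. Moreover, $\mathrm{OD}_1(c^n)\le\mathrm{AL}_1(n)$.*

The design behind equation 3 runs the strategy, discards its labels, and labels each query $k$ times afresh. For fixed $c$, this gives an additive error $\varepsilon$ with $O(n^2/\varepsilon^2)$ labels. The factor $n$ in the number of repetitions arises because selection effects accumulate over all queries. Independent bins prevent this accumulation.

**Proposition 2** (Independent bins)**.** *Consider a binary histogram model whose bin probabilities are independent under the prior, with the hard or the ordinary zero-one risk. For $k\ge2$,*

$$\mathrm{OD}_\infty(kn)\le\mathrm{AL}_\infty(n)+\sqrt{\frac{2+\ln n}{k-1}}.$$

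Both proofs are given in App. A.

## 4 An Exponential Price for Logistic Regression

We now allow instances to share parameters. Let

$$p_\theta(1\mid x)=\sigma\big(\langle\varphi(x),\theta\rangle+b(x)\big),\qquad \sigma(z)=\frac1{1+e^{-z}},$$

with known features $\varphi$, known offsets $b$, and prior $\theta\sim\mathcal N(0,I)$. Maximum-a-posteriori (MAP) training is logistic regression with the ridge penalty $\|\theta\|^2/2$.

**Theorem 3.** *There is a constant $c_0>0$ such that the following hold as $n\to\infty$.*

*(a) There are logistic regression problems with prior $\mathcal N(0,I)$ for which, under both Bayesian and MAP training,*

$$\mathrm{AL}_1(n)=o(1),\qquad \mathrm{OD}_1(e^{c_0n})\ge\tfrac12-o(1).$$

*(b) There are logistic regression problems whose true weights are standard Gaussians clipped to $[-\ln n,\ln n]$ for which, under training with the same ridge penalty,*

$$\mathrm{AL}_1(n)=o(1),\qquad \mathrm{OD}_\infty\big(c_0n^{3/2}/\ln^2n\big)\ge\tfrac12-o(1).$$

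Under Bayesian training, the bound $2^n$ in Theorem 1 is achieved without any knowledge of $\theta$. Part (a) shows that knowing $\theta$ may improve only the constant in the exponent.

**Construction.** Each vertex of a binary tree carries a weight and a weakly informative *probe* of that weight. Each leaf also carries a *test*, whose logit combines a target weight $\theta_0$ with the sum of the weights along the path. A test is informative about $\theta_0$ only if this sum is known to be unusually large. The active learner follows positive probes down the tree and labels one test. The labels that selected its path also tell the training rule that the sum is large.

**Why the oracle fails.** The oracle can find a path with a large sum, but fresh probes along it look almost like fair coin flips. A negative test is then unsurprising, and a positive test is attributed to a large $\theta_0$. The difficulty is to exclude arbitrary combinations of tests, which also inform the model about the path weights. We do this by viewing the expected residuals as a flow on the tree. Substantial evidence for a small $\theta_0$ would produce a path of negative flow, and log-concavity excludes such a path. The proof is given in App. B.

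**Implications for reflection.** By equation 2, the expected reflection score in part (a) stays near $1/2$ or above up to exponential budgets. This includes the score of the strategy that has already solved the problem.

## 5 The Worst-Case Price under Repeated Labeling

Theorem 3(b) leaves a gap to the quadratic upper bound. For general models, we close it up to logarithmic factors.

**Theorem 4.** *There is a constant $C$ such that, for all sufficiently large $N$ and all $k\in\{1,2,\dots,\infty\}$, there are a binary problem and a budget*

$$n\le C\min\big\{\sqrt N\,\ln^{5/2}N,\ k\ln^4N\big\}$$

*with $\mathrm{AL}_1(n)\le 2/N$ and $\mathrm{OD}_k(N)\ge\frac12-\frac2N$.*

For $k=\infty$, the oracle needs $\Omega(n^2/\log^5n)$ labels. Together with Theorem 1, the worst-case price is therefore $n^{2-o(1)}$.

The two theorems also locate a threshold in the number of repetitions. With $O(n)$ labels per instance, a design of size $O(n^2)$ always exists. With $o(n/\log^4n)$ labels per instance, superpolynomial size can be necessary.

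The construction uses regression to the mean. Any useful design must display the rounded logarithm of a product of $m$ large label probabilities. Fresh labels shrink the posterior for each factor toward the prior mean. The displayed value therefore looks implausible unless almost $m^2$ labels are spent, and a rare alternative explanation takes over. A recursion prevents the oracle from making one product plausible by displaying many others. The proof is given in App. C.

## 6 Conclusion

Under label noise, the oracle design is not a lower bound for active learning, even approximately. Its worst-case label cost relative to an active learner is exponential in a pool without repetitions and quadratic when repetitions are allowed. The exponential gap already occurs for ridge-penalized logistic regression. Reflection loses little for independent histogram bins, but guarantees for richer classes need assumptions that control selection effects.

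These are worst-case results with exponentially large pools and an evaluation distribution different from the pool. They concern the value of the reflection criterion and do not predict the performance of its practical approximations. The exact price for intermediate numbers of repetitions remains open, as does the case where risk is evaluated on the pool distribution under a margin condition.

## References

Anonymous. Reflection as a criterion for active learning. Manuscript under review.

Borja Balle, James Bell, Adrià Gascón, and Kobbi Nissim. The privacy blanket of the shuffle model. In *CRYPTO*, 2019.

Kiarash Banihashem, MohammadHossein Bateni, Hossein Esfandiari, Samira Goudarzi, and MohammadTaghi Hajiaghayi. Replicable composition. arXiv:2604.10423, 2026.

Domagoj Bradac, Sahil Singla, and Goran Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. In *APPROX/RANDOM*, 2019.

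Herm Jan Brascamp and Elliott H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22(4):366–389, 1976.

Kamalika Chaudhuri, Sham M. Kakade, Praneeth Netrapalli, and Sujay Sanghavi. Convergence rates of active learning for maximum likelihood estimation. In *Advances in Neural Information Processing Systems*, 2015.

Herman Chernoff. Locally optimal designs for estimating parameters. *The Annals of Mathematical Statistics*, 24(4):586–602, 1953.

A. Philip Dawid. Selection paradoxes of Bayesian inference. In *Multivariate Analysis and Its Applications*, pp. 211–220, 1994.

Víctor H. de la Peña and Evarist Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

Uriel Feige, Prabhakar Raghavan, David Peleg, and Eli Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018, 1994.

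Sally A. Goldman and Michael J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50(1):20–31, 1995.

Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188, 1989.

Reda Ouhamma, Rémy Degenne, Pierre Gaillard, and Vianney Perchet. Online sign identification: Minimization of the number of errors in thresholding bandits. In *Advances in Neural Information Processing Systems*, 2021.

Rüdiger Reischuk and Bernd Schmeltz. Reliable computation with noisy circuits and decision trees: A general $n\log n$ lower bound. In *FOCS*, 1991.

Donald B. Rubin. Inference and missing data. *Biometrika*, 63(3):581–592, 1976.

Mervyn Stone. Strong inconsistency from uniform priors. *Journal of the American Statistical Association*, 71(353):114–116, 1976.

Thomas J. Walsh and Sergiu Goschin. Dynamic teaching in sequential decision making environments. In *Uncertainty in Artificial Intelligence*, 2012.

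Xiaojin Zhu. Machine teaching for Bayesian learners in the exponential family. In *Advances in Neural Information Processing Systems*, 2013.

Xiaojin Zhu, Adish Singla, Sandra Zilles, and Anna N. Rafferty. An overview of machine teaching. arXiv:1801.05927, 2018.

## A Derivation of the Upper Bounds

### A.1 Proof of Theorem 1

Run a strategy with $n$ queries and expected risk $R$. Let $H=(x_t,y_t)_{t\le n}$ be its history. We attach a vector $M_t$ of label counts to each query in two ways. Under $P$, it counts $y_t$ together with $k-1$ fresh labels of $x_t$. Under $Q$, it counts $k$ fresh labels. Let $L\in[0,1]$ be the risk after training on $(x_t,M_t)_{t\le n}$.

Under $P$, the likelihood of $(H,M)$ is proportional to $\prod_{t,y}p_\theta(y\mid x_t)^{M_{t,y}}$. Training therefore uses the true posterior given $(H,M)$, and $\mathbb E_PL\le R$.

The pair $(\theta,H)$ has the same law under $P$ and $Q$. Write $p_t=p_\theta(y_t\mid x_t)$. Comparing multinomial probabilities gives

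$$\frac{dP}{dQ}=\prod_{t=1}^n\frac{M_{t,y_t}}{kp_t}.$$

Since $\mathbb E[1/p_t]\le c$, Jensen's inequality yields

$$D_{\mathrm{KL}}(P\,\|\,Q)\le\sum_{t=1}^n\ln\mathbb E\,\frac{1+(k-1)p_t}{kp_t}\le\frac{(c-1)n}{k}.$$

The triangle inequality in $L^2$ and the bound $\|\sqrt{dP}-\sqrt{dQ}\|_2^2\le D_{\mathrm{KL}}(P\|Q)$ now give

$$\sqrt{\mathbb E_QL}\le\sqrt{\mathbb E_PL}+\|\sqrt{dP}-\sqrt{dQ}\|_2\le\sqrt R+\sqrt{(c-1)n/k}.$$

The quantity $\mathbb E_QL$ is an average of design risks, so it is at least $\mathrm{OD}_\infty(kn)$. If the strategy queries distinct instances, it is at least $\mathrm{OD}_k(kn)$.

For the last claim, fix the strategy's internal randomness without increasing its risk. Its decision tree contains fewer than $c^n$ instances. Labeling all of them once determines a run of the strategy, so Bayesian training on this fixed design has risk at most $R$. □

### A.2 Proof of Proposition 2

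Use the same $P$ and $Q$. Fix a bin with probability $\rho\in(0,1)$; for $\rho\in\{0,1\}$ its counts agree under both laws. Suppose the strategy draws $\nu$ labels from this bin, of which $S$ are positive. By independence of the bins, the prediction there depends only on $k\nu$ and the number of positive training labels. This number is $S+B$ under $P$ and $S'+B$ under $Q$, where $S'\sim\mathrm{Bin}(\nu,\rho)$ and $B\sim\mathrm{Bin}((k-1)\nu,\rho)$ are conditionally independent.

A binomial law is unimodal, and its largest atom is at most the reciprocal of its standard deviation. Given $(\theta,H,S')$ with $\nu\ge1$, the total variation distance between the two counts is therefore at most

$$\frac{|S-S'|}{\sqrt{(k-1)\nu\rho(1-\rho)}}.$$

Let $U=(S-\nu\rho)^2/(\nu\rho(1-\rho))$, with $U=0$ when $\nu=0$. The $j$th label in the bin increases $U$ by at most $1/j$ in conditional expectation. Hence $\mathbb EU\le1+\ln n$. The fresh count $S'$ adds at most $1$ to this normalized second moment. By Cauchy–Schwarz, the expected distance is at most $\sqrt{(2+\ln n)/(k-1)}$. Averaging over bins with their evaluation weights proves the claim. □

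## B Derivation of the Logistic Regression Separation

We define the problem, analyze the active learner, and then bound the evidence that any design can provide.

### B.1 The Problem

Let $D=n-1$. Take $a=1/60$ for part (a) and $a=\ln D/\sqrt D$ for part (b). Set

$$A=a\sqrt D,\qquad\delta=A^{-1/4},\qquad s=\sqrt D/\delta^2.$$

For large $D$, we have $a\le1/60$ and $A\ge\ln D$, so $\delta\to0$. Note that $s/\delta=\delta aD$. For a standard Gaussian $g$, define

$$p=\mathbb E\,\sigma(a(g-a/2)),\qquad T=paD/2.$$

Since $\sigma$ is $\frac14$-Lipschitz, $p\ge\frac12-\frac{a^2}8$. Thus $T\ge aD/5$.

Consider the complete binary tree of depth $D$. The parameter consists of $\theta_0$ and one weight $\theta_v$ for each non-root vertex. We identify a leaf $\ell$ with the $D$ non-root vertices on its path and write $S_\ell=\sum_{v\in\ell}\theta_v$. The instances have the following logits:

- The probe of vertex $v$ has logit $a(\theta_v-a/2)$.
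- The test of leaf $\ell$ has logit $z_\ell=S_\ell-T+s(\theta_0+2\delta)$.
- The evaluation instance has logit $\theta_0+\delta$.

### B.2 The Active Learner

Starting at the root, probe the left child. Move to it if the label is 1, and move to the right child otherwise. On reaching a leaf $\ell$, label its test. This uses $n$ distinct instances.

Given a positive probe, the density of $u=\theta_v-a/2$ is proportional to

$$e^{-(u+a/2)^2/2}\,\sigma(au)\ \propto\ \frac{e^{-u^2/2}}{\cosh(au/2)},$$

which is symmetric. The increments of $S_\ell$ are therefore i.i.d. with mean $pa/2$ and variance at most 2. Hence $S_\ell-T=O_P(\sqrt D)$ and $z_\ell/s=\theta_0+o_P(1)$. Since $s\to\infty$, the test label equals $\mathbf 1\{\theta_0>-\delta\}$ with probability $1-o(1)$.

We next show that the MAP estimate $\hat\theta$ predicts this label. Let $r=y-\sigma(\hat z_\ell)$ be the fitted residual of the test. Stationarity gives $\hat\theta_0=sr$. If $y=1$, then $\hat\theta_0>0$ and the prediction is 1.

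Suppose that $y=0$ but $\hat\theta_0\ge-\delta$, so that $-\delta/s\le r<0$. A right child on the path has $\hat\theta_v=r$. A left child on the path satisfies

$$\hat\theta_v-a\big(1-\sigma(a(\hat\theta_v-a/2))\big)=r.$$

The left side vanishes at $a/2$ and has derivative at least 1, so $\hat\theta_v\ge a/2+r$. If $J\sim\mathrm{Bin}(D,p)$ counts the left moves, then

$$\hat z_\ell\ge\frac a2(J-pD)-\frac{D\delta}s+s\delta=\frac a2(J-pD)-\delta^3\sqrt D+\frac{\sqrt D}\delta.$$

With probability $1-o(1)$, the right side is positive. This forces $r\le-1/2$, a contradiction.

MAP training thus has risk $o(1)$, and Bayesian training is no worse. The run involves at most $2D+1$ weights. Clipping at $\ln n$ changes one of them with probability $o(1)$, so the conclusion also holds in part (b).

### B.3 Every Small Design Predicts the Same Label

We use two standard inequalities.

- If changing any one of $K$ independent variables changes a function by at most $a$, then it exceeds its mean by $u$ with probability at most $\exp(-2u^2/(Ka^2))$ (McDiarmid, 1989).
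- Under a density $e^{-V}$ with $\nabla^2V\succeq I$, we have $\mathrm{Var}\langle h,\theta\rangle\le\|h\|^2$ (Brascamp & Lieb, 1976). Applying this to all linear tilts gives $\mathbb E e^{\langle h,\theta-\mathbb E\theta\rangle}\le e^{\|h\|^2/2}$.

**Lemma 5.** *Let $D$ be sufficiently large. Fix a true parameter $\theta^\star$ and a design with at most $N\le e^{A^2/256}$ labels, of which $k_v$ are on the probe of $v$. Suppose that*

$$\sum_{v\in\ell}k_v\big(|\theta_v^\star|+3\big)\le\frac D{10a}\qquad\text{for every leaf }\ell.\tag{4}$$

*Then, with probability at least $1-e^{-A^2/256}$, both Bayesian and MAP training with prior $\mathcal N(0,I)$ predict label 1.*

*Proof.* **Probe noise.** Let $Y_{v,j}$ be the probe labels, and define

$$w_v=a\sum_{j=1}^{k_v}\big(Y_{v,j}-\sigma(a(\theta_v^\star-a/2))\big),\qquad\bar w_v=\max\{w_v,-1\}.$$

Since $\bar w_v\le w_v+w_v^2/4$, we have $\mathbb E\bar w_v\le a^2k_v/16$. By equation 4, each path carries at most $D/(30a)$ probe labels. McDiarmid's inequality shows that

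$$\sum_{v\in\ell}\bar w_v\le\frac{a^2}{16}\sum_{v\in\ell}k_v+\frac{aD}{40}\tag{5}$$

fails with probability at most $e^{-3aD/80}\le e^{-A^2/128}$. With the probability claimed, equation 5 holds for all tested leaves. Fix any labels for which it does.

**The residual flow.** Fix $t\le1/\delta$. Let $\mathbb E_t$ denote either expectation under the posterior given $\theta_0=t$, or evaluation at the mode of that conditional posterior. In both cases, the gradient of the log posterior in each $\theta_v$ has expectation zero, by integration by parts or by stationarity. The variance and exponential moment bounds above also hold in both cases, because the logistic log-likelihood is concave.

Let $N_v$ count the test labels at leaves in the subtree of $v$. Let $F_v$ be the sum of their expected residuals $\mathbb E_t[y-\sigma(z_\ell)]$. Both quantities are additive over children. Write $F$ for the value of $F_v$ at the root, and put $m_v=\mathbb E_t\theta_v$. The vanishing gradient gives

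$$m_v=F_v+w_v+ak_v\,\mathbb E_t\big[\sigma(a(\theta_v^\star-a/2))-\sigma(a(\theta_v-a/2))\big].$$

If $m_v\ge-1$, the variance bound gives $\mathbb E_t(\theta_v^\star-\theta_v)^+\le|\theta_v^\star|+2$. Whenever $F_v\le0$, we therefore have

$$m_v\le\bar w_v+\frac{a^2k_v}4\big(|\theta_v^\star|+2\big).\tag{6}$$

If $m_v<-1$, equation 6 holds trivially.

Suppose that $F<0$. Descend from the root, always choosing a child with $N_v>0$ that minimizes $F_v/N_v$. This ratio never increases. We thus reach a tested leaf $\ell$ with $F_v/N_v\le F/N<0$ at every vertex of its path. Summing equation 6 and using equations 4 and 5 gives $\mathbb E_tS_\ell\le aD/20$. Hence, for large $D$,

$$\mathbb E_tz_\ell\le\frac{aD}{20}-\frac{aD}5+3\delta aD\le-\frac{aD}8.$$

For $\lambda\in[0,1]$, we have $\sigma(z)\le e^{\lambda z}$. Taking $\lambda=a/8$ yields

$$-\frac FN\le-\frac{F_\ell}{N_\ell}\le\mathbb E_t\sigma(z_\ell)\le\exp\Big(-\frac{\lambda aD}8+\frac{\lambda^2D}2\Big)=e^{-A^2/128}.$$

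Whatever the sign of $F$, we conclude that

$$sF\ge-\eta,\qquad\eta:=se^{-A^2/256}=o(\delta).\tag{7}$$

The last estimate uses $s/\delta\le D$ and $A\ge\ln D$.

**The prediction.** At the MAP estimate, stationarity gives $\hat\theta_0=sF$. If $\hat\theta_0\le0$, equation 7 applies with $t=\hat\theta_0$. In every case $\hat\theta_0\ge-\eta>-\delta$, so MAP training predicts 1.

For Bayesian training, let $Z(t)$ be the marginal likelihood given $\theta_0=t$. Then $(\ln Z)'(t)=sF$, so $G(t)=Z(t)e^{\eta t}$ is nondecreasing on $(-\infty,1/\delta]$. The posterior density of $\theta_0$ is proportional to $G(t)e^{-(t+\eta)^2/2}$. With $\Phi$ the Gaussian distribution function,

$$\frac{P(\theta_0>-\delta\mid\text{data})}{P(\theta_0\le-\delta\mid\text{data})}\ge\frac{\Phi(1/\delta)-\Phi(\eta-\delta)}{\Phi(\eta-\delta)}>1.$$

The last inequality holds for large $D$, because $1-\Phi(1/\delta)=o(\delta)$ while $1-2\Phi(\eta-\delta)\sim\delta\sqrt{2/\pi}$. □

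### B.4 Proof of Theorem 3

For part (a), we use $\mathbb Ee^{|g|}\le2\sqrt e$. The probability that some leaf has $\sum_{v\in\ell}|\theta_v^\star|>3D$ is at most $(4\sqrt e\,e^{-3})^D\le2^{-D}$. Outside this event, every design with $k_v\le1$ satisfies equation 4, since $D/(10a)=6D$. Also $e^{c_0n}\le e^{A^2/256}$ for small $c_0$.

For part (b), the left side of equation 4 is at most $N(\ln n+3)$, while its right side is $D^{3/2}/(10\ln D)$. Both conditions of Lemma 5 hold for $N\le c_0n^{3/2}/\ln^2n$, small $c_0$ and large $n$.

In both parts, every admissible design predicts 1 with probability $1-o(1)$, uniformly outside a set of parameters of probability $o(1)$. This prediction is wrong when $\theta_0^\star<-\delta$, which has probability $\frac12-o(1)$. Together with App. B.2, this proves the theorem. □

## C Derivation of the Quadratic Lower Bound

Throughout this appendix, $N$ is sufficiently large and

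$$D=\lfloor\log_2N\rfloor+1,\qquad t=\lceil216\ln N\rceil,\qquad m=\Big\lceil\min\big\{12(tk+2)\ln N,\ 5\sqrt{N\ln N}\big\}\Big\rceil.$$

In particular, $3\ln N\le m\le N/2$.

### C.1 The Problem

A *key* is an $m$-element subset of $\{1,\dots,24m\}$. A *node* is a sequence of fewer than $D$ keys, and the root is the empty sequence. Each node $u$ has $24m$ *coins* $\rho_{u,i}$. All coins are independent and uniform on $[0,1]$. They define a table

$$T_u(S)=\begin{cases}\big\lfloor-\ln\prod_{i\in S}\rho_{u,i}\big\rfloor,&\text{if }\rho_{u,i}\ge2/3\text{ for all }i\in S,\\ \bot,&\text{otherwise.}\end{cases}$$

Entries other than $\bot$ lie in $\{0,\dots,m-1\}$. The pool contains two kinds of instances.

- Each coin has $t$ identical *probes*, whose label is 1 with probability $\rho_{u,i}$.
- A *check* consists of keys $S_1,\dots,S_D$, a starting level $j$, and values $g_j,\dots,g_D\in\{0,\dots,m-1\}$. Its label is 1 exactly when $T_{(S_1,\dots,S_{i-1})}(S_i)=g_i$ for all $i\ge j$. We say that it *uses* these table entries. A check with $j=1$ is a *certificate*.

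The parameter also includes a type, drawn independently of the coins. The type determines the label of the evaluation instance.

- *Regular*, with probability $\frac12-\frac1N$ and label 1. The instances behave as above.
- *Blocked*, with probability $\frac12$ and label 0. All certificates have label 0, and the other instances are unchanged.
- *Decoy*, with probability $\frac1N$ and label 0. Each node is independently *scrambled* with probability $\tau=1/(4ND)$. A scrambled node receives a new table with independent entries. Each entry is $\bot$ with probability $1-\tau$ and otherwise uniform on $\{0,\dots,m-1\}$.

### C.2 The Active Learner

Starting at the root, label all probes of the current node. Choose the $m$ coins with the largest empirical means as the next key, and repeat until $D$ keys have been chosen.

At each node, Hoeffding's inequality shows that all empirical means are within $1/12$ of the truth, except with probability $48me^{-t/72}\le48mN^{-3}$. The number of coins of value at least $5/6$ is binomial with mean $4m$. By a Chernoff bound, it is below $m$ with probability at most $e^{-m}$. Outside these two events, every chosen coin is at least $2/3$. A union bound shows that this holds at all $D$ nodes with probability at least $1-1/N$.

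For the regular type, the learner can then read the table entries from the bottom up. Knowing $g_{j+1},\dots,g_D$, it finds $g_j$ with at most $m$ checks. The last step produces a positive certificate. It predicts 1 exactly when it finds one.

This rule never errs on the blocked type, so its risk is at most $2/N$. Bayesian training is no worse. All queried instances are distinct, and their number is at most $n=D(24mt+m)=O(m\ln^2N)$. This is the budget stated in Theorem 4.

### C.3 A Node with a Single Displayed Entry

Fix a true parameter of regular type and a design with at most $N$ labels and at most $k$ per instance. The labels of its checks are deterministic. There are finitely many possible data sets, so we may assume that the observed data have positive marginal likelihood under the regular type.

If the design contains no positive certificate, the blocked type has at least the marginal likelihood of the regular type. It also has larger prior weight, so training predicts 0. From now on, suppose that the design contains a positive certificate.

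**Lemma 6.** *There are a node $u$ and a key $S$ such that the positive checks of the design use $T_u(S)$ and no other entry of $T_u$.*

*Proof.* Let $N_u$ count the positive checks whose key sequence begins with $u$. Start at the root, whose table is used by a positive certificate. If positive checks use two different entries at the current node $u$, one of the two keys $S$ satisfies $1\le N_{uS}\le N_u/2$. Move to $uS$. Unless it has length $D$, its table is used by the same positive check that uses $T_u(S)$. This step cannot occur $D$ times, since $N<2^D$. The descent therefore stops at the required node. □

Let $g$ be the true value of $T_u(S)$. The triple $(u,S,g)$ does not depend on the probe noise. Let $q$ be the posterior probability of $T_u(S)=g$, given the probe labels and the regular type.

**Lemma 7.** *The marginal likelihood of the decoy type is at least $\tau^2/(2mq)$ times that of the regular type.*

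*Proof.* The probe labels have the same marginal law under both types. Condition on them. Tables at different nodes remain independent.

Let $T^\circ$ be the table with entry $g$ at $S$ and $\bot$ elsewhere. Let $E$ be the event that the tables at nodes other than $u$, together with $T^\circ$ at $u$, reproduce all observed check labels. Write $P(E)$ for its conditional probability under the regular type.

Suppose that some collection of tables reproduces the check labels. Then $T_u(S)=g$. Replacing $T_u$ by $T^\circ$ preserves the positive checks by Lemma 6. It also preserves the negative checks, because changing entries to $\bot$ cannot make a check positive. Hence $E$ holds, and the regular likelihood of the check labels is at most $qP(E)$.

Under the decoy type, consider the event that $u$ is scrambled, its new table agrees with $T^\circ$ on the at most $N$ keys used at $u$, and none of the at most $ND$ other used nodes is scrambled. This event is independent of the coins and has probability at least

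$$\tau\cdot\frac\tau m\,(1-\tau)^{N+ND}\ge\frac{\tau^2}{2m}.$$

Given this event, the check labels are reproduced with probability $P(E)$. □

### C.4 Regression to the Mean

It remains to show that $q$ is small. For $i\in S$, let $\rho_i^\star\ge2/3$ be the true value of $\rho_{u,i}$. Suppose that its probes receive $k_i$ labels, of which $B_i$ are positive. Its posterior mean is $(B_i+1)/(k_i+2)$.

The event $T_u(S)=g$ implies $\prod_{i\in S}\rho_{u,i}\ge e^{-1}\prod_{i\in S}\rho_i^\star$. Markov's inequality under the posterior gives

$$q\le e\prod_{i\in S}\frac{B_i+1}{(k_i+2)\rho_i^\star}.$$

Under the true parameter, the $B_i$ are independent with means $k_i\rho_i^\star$. Hence

$$\mathbb Eq\le e\prod_{i\in S}\frac{k_i+3/2}{k_i+2}\le e^{1-\Lambda},\qquad\Lambda=\sum_{i\in S}\frac1{2(k_i+2)}.$$

The constraint $k_i\le tk$ gives $\Lambda\ge m/(2(tk+2))$. The constraint $\sum_ik_i\le N$ and Cauchy–Schwarz give $\Lambda\ge m^2/(2(N+2m))\ge m^2/(4N)$. By the choice of $m$, one of these bounds is at least $6\ln N$. A second application of Markov's inequality yields

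$$P\Big(q>\frac{\tau^2}{2mN}\Big)\le32N^3D^2m\cdot eN^{-6}\le\frac1N.$$

Outside this event, Lemma 7 makes the decoy likelihood at least $N$ times the regular likelihood. The decoy type then has larger posterior weight than the regular type, and training predicts 0.

Thus, for almost every parameter of regular type, every admissible design has risk at least $1-1/N$. Consequently,

$$\mathrm{OD}_k(N)\ge\Big(\frac12-\frac1N\Big)\Big(1-\frac1N\Big)\ge\frac12-\frac2N.$$

This proves Theorem 4. □
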